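# WHICH PERMUTATION SHOULD A DIVERGENCE-FREE DENOISER USE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The curl was recently extended to arbitrary dimension by means of a permutation of the coordinates, and every cyclic permutation was shown to represent all divergence-free fields. We show that permutations stop being equivalent once the potentials have a receptive field of radius $R$, and we determine by how much. For Gaussian denoising of weakly dependent images, the least excess risk over the zero-expected-divergence bound is asymptotic to an explicit constant divided by $N$. Here $N=2R/s$ for the horizontal shift of stride $s$ in current use, $N=2R^2$ for the best of all permutations, and $N=4R^2$ for the best of all divergence-free fields. Scanning the image in bands attains the second value, and two shifts attain the third. For arbitrary bounded stationary images we compute the limiting risks. Band scans always reach the optimal limit, whereas the horizontal shift can stay suboptimal however large $R$ is.

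## 1 INTRODUCTION

A denoiser $f:\mathbb R^n\to\mathbb R^n$ with zero divergence is uncorrelated with Gaussian noise of any level (Stein, 1981). It can therefore be trained to reproduce its own noisy input (Herbreteau & Meunier, 2026). Anonymous (2027) proved that, for any cyclic permutation $\pi$, the smooth divergence-free fields are exactly the fields

$$(\operatorname{curl}_\pi g)_i=\partial_{\pi(i)}g_i-\partial_{\pi^{-1}(i)}g_{\pi^{-1}(i)}. \tag{1}$$

That theorem gives no reason to prefer one cycle to another. The accompanying network takes $\pi$ to be a horizontal shift, which suits its masking scheme.

A convolutional network, however, computes $g_i$ from a bounded window, and the representation theorem does not provide such potentials. This raises our question: **with local potentials, which permutation denoises best, and is one permutation enough?**

The answer comes from a conservation law. The fields (1) satisfy

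$$\partial_if_i=J_i-J_{\pi^{-1}(i)},\qquad J_i=\partial_i\partial_{\pi(i)}g_i. \tag{2}$$

A good denoiser relies more on $y_i$ where the clean pixel is uncertain. By (2), this extra sensitivity must be compensated at other pixels, and it can only be carried to them along the orbit of $\pi$. The cost turns out to be inversely proportional to the number of pixels that can share the compensation. Our contributions are:

1. The limiting risk of local divergence-free denoisers, for every bounded stationary image model and a random noise level.
2. The sharp excess risk, constant included, of row scans, of the best permutation and of the best divergence-free field. On a $d$-dimensional grid, the best single permutation loses exactly a factor $2^{d-1}$.
3. Explicit fields attaining these risks, and a band-scan denoiser with the optimal rate at all noise levels of an interval simultaneously.

## 2 RELATED WORK

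**Learning divergence-free fields** Richter-Powell et al. (2022) parameterize these fields by antisymmetric matrices, and He et al. (2026) obtain approximation rates for that parameterization. Herbreteau & Meunier (2026) and Anonymous (2027) scale the constraint to images. To our knowledge, the dependence of the risk on the permutation has not been studied.

**Risk of constrained denoisers** The closest result is due to Tachella et al. (2025). Under the weaker constraint $\mathbb E\operatorname{div}f=0$, they find the optimal risk $\sigma^2m/(\sigma^2-m)$, where $m$ is the minimum mean squared error. The best divergence-free denoiser lies between this bound and the best blind-spot denoiser (Batson & Royer, 2019; Herbreteau & Meunier, 2026). We locate it in that interval. Finite windows have been studied for supervised denoisers by Levin et al. (2012) and Nguyen et al. (2026).

**Scans and currents** Scan order is a classical topic in image compression and prediction (Lempel & Ziv, 1986; Cohen et al., 2007). Our construction localizes the correction of orthogonal AMP, which subtracts the average divergence times the input (Ma & Ping, 2017), and makes it exact. Local currents are standard in interacting particle systems (Kipnis & Landim, 1999). Our lower bound is a covariance inequality in the tradition of Bhattacharyya (1946), with test functions adapted to the orbits of $\pi$.

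## 3 THEORY

### 3.1 Local potentials

Fix $d\ge2$. Let $|\cdot|$ be the sup norm on $\mathbb Z^d$ and $B_R(i)$ the closed ball. The clean image $x=(x_i)_{i\in\mathbb Z^d}$ is a stationary field with $|x_i|\le1$, and

$$y=x+\sigma\xi .$$

The $\xi_i$ are independent standard Gaussians, $\sigma$ takes values in $[\sigma_-,\sigma_+]\subset(0,\infty)$, and $x,\sigma,\xi$ are independent. A denoiser is a smooth vector field on $\mathbb R^\Lambda$, where $\Lambda=\{1,\dots,L\}^d$ and $n=L^d$. Its risk is

$$\mathcal R(f)=\frac1n\sum_{i\in\Lambda}\mathbb E\,(f_i(y_\Lambda)-x_i)^2 .$$

Let $\mathcal S_R$ be the set of divergence-free fields in which each $f_i$ depends only on the pixels of $B_R(i)$. The potential $g_i$ in (1) feeds the two outputs $i$ and $\pi(i)$. Accordingly, let $\mathcal S_R(\pi)\subset\mathcal S_R$ be the set of fields $\operatorname{curl}_\pi g$ in which each $g_i$ is smooth and depends only on

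$$W_i=B_R(i)\cap B_R(\pi(i)).$$

Two families of permutations will matter. Fix a stride $s\ge1$ and put $\tau=(s,0,\dots,0)$.

- A **row scan** satisfies $\pi(i)=i+\tau$ whenever $i+\tau\in\Lambda$. Examples are the shift used by Anonymous (2027) and, for $s=1$, the cyclic raster order.
- The **band scan of width $\ell$** cuts $\Lambda$ into bands $\Lambda\cap(\mathbb Z\times Q)$, where the cubes $Q$ of side $\ell$ tile $\mathbb Z^{d-1}$, and visits the bands in turn. Within a band it snakes through the slice $i_1=1$, back through the slice $i_1=2$, and so on. It is cyclic and moves by unit steps except at the ends of bands.

We compare three problems, each with an associated subgroup $H$ and size $N$.

| Problem | Admissible fields | $H$ | $N$ |
|---|---|---|---|
| row | $\mathcal S_R(\pi)$, $\pi$ a row scan | $\mathbb Z\tau$ | $2R/s$ |
| perm | $\mathcal S_R(\pi)$, $\pi$ any permutation of $\Lambda$ | $\mathbb Z^d$ | $2R^d$ |
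| all | $\mathcal S_R$ | $\mathbb Z^d$ | $(2R)^d$ |

In each problem, $\mathcal R_R$ denotes the infimum of the risk over admissible fields, in the limit $L\to\infty$. All statements hold for both the lower and the upper limit in $L$. Proofs are in Appendix B.

### 3.2 The permutation decides where the divergence is averaged

Let $\zeta_i=\mathbb E[\xi_i/\sigma\mid y]$ be the negative score. Let $\mathcal I_H$ be the $\sigma$-field of events of $y$ that are invariant under translation by $H$. Then $I_H=\mathbb E[\zeta_0^2\mid\mathcal I_H]$ is the Fisher information averaged along $H$.

**Theorem 1.** *In each of the three problems,*

$$\lim_{R\to\infty}\mathcal R_R=\mathbb E[1/I_H]-\mathbb E[\sigma^2].$$

*In the problem perm, band scans attain this limit.*

By Jensen's inequality, row scans are asymptotically optimal if and only if $I_{\mathbb Z\tau}=I_{\mathbb Z^d}$ almost surely. This can fail for ergodic images. Fix $\sigma$, and let each row independently be zero or a sequence of independent random signs, with probability $1/2$ each. The two kinds of rows have informations $I'=\sigma^{-2}$ and $I''<I'$, and row scans retain the gap

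$$\frac12\Big(\frac1{I'}+\frac1{I''}\Big)-\frac{2}{I'+I''}>0 .$$

### 3.3 One permutation loses a factor $2^{d-1}$

Now let $\sigma$ be constant, and define

$$v_i=\operatorname{Var}(x_i\mid y),\qquad m=\mathbb Ev_0,\qquad m_t=\mathbb E\operatorname{Var}(x_0\mid y_{B_t(0)}),\qquad \chi_H=\sum_{k\in H}\operatorname{Cov}(v_0,v_k).$$

Throughout, $\varepsilon(t)$ denotes a nonincreasing function that decays faster than every power of $t$. It may change from line to line.

**Assumption 1.** *(i) If $U$ depends on $x$ inside $B_t(0)$, $U'$ depends on $x$ outside $B_{2t}(0)$, and $|U|,|U'|\le1$, then $|\operatorname{Cov}(U,U')|\le\varepsilon(t)$. (ii) $m_t-m\le\varepsilon(t)$.*

By (ii), locality costs a supervised denoiser less than any power of $1/R$. The following cost is therefore due to the divergence constraint.

**Theorem 2.** *Under Assumption 1, in each of the three problems, as $R\to\infty$,*

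$$\mathcal R_R=\frac{\sigma^2m}{\sigma^2-m}+\frac{\sigma^4}{(\sigma^2-m)^3}\cdot\frac{\chi_H+o(1)}{N}. \tag{3}$$

*In the problem perm, (3) is attained by a band scan of width $(1-o(1))R$. In the problem all, it is attained by a sum of $d$ fields from $\mathcal S_R(\pi_1),\dots,\mathcal S_R(\pi_d)$, where $\pi_p$ is the periodic unit shift along axis $p$.*

**Remarks** 1) The lower bound for perm covers every permutation, including Hilbert curves, non-cyclic permutations and permutations with long jumps. 2) For independent pixels, $\chi_H=\operatorname{Var}(v_0)$ in all three problems. In the plane, a row scan then needs a radius asymptotic to $2sR^2$ to match two shifts of radius $R$. 3) The size $2R^d$ has a geometric origin. Follow the orbit forward from $i$, and keep the pixels $l$ whose window contains the whole arc from $i$ to $l$. Any two of them are within distance $R$, so they fit in a cube of side about $R$. The backward direction gives a second such cube.

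## 4 OPTIMAL DIVERGENCE-FREE ARCHITECTURE

Put $\rho=\lfloor R^{1/(4d)}\rfloor$ and $\ell=R-5s\rho$. The pixels that compensate for pixel $k$ form a set $A_k$. It consists of the $j$ with $3s\rho<|j_1-k_1|\le\ell$ that lie

- in $k+\mathbb Z\tau$, for row;
- in the band of width $\ell$ containing $k$, for perm;
- in $B_\ell(k)$, for all.

In each problem, $j\in A_k$ if and only if $k\in A_j$. The sets $A_k$ are translates of one another and have cardinality $M=(1+o(1))N$.

Let $\phi,\psi$ be smooth functions of $y_{B_\rho(0)}$, with translates $\phi_k,\psi_k$. Set $w_k=\partial_k\phi_k-1$, $w'_k=\partial_k\psi_k-1$ and $\bar w_i=M^{-1}\sum_{k\in A_i}w_k$. With $\boldsymbol e_j$ the canonical basis vectors, define

$$G^j=\psi_j\boldsymbol e_j-\frac{w_j'}{\rho}\sum_{a=\rho+1}^{2\rho}y_{j+a\tau}\,\boldsymbol e_{j+a\tau},\qquad
f=\sum_{k:\,B_{2R}(k)\subset\Lambda}\Big[(y_k-\phi_k)\boldsymbol e_k+\frac{w_k}M\sum_{j\in A_k}G^j\Big]. \tag{4}$$

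The unconstrained estimate $y_k-\phi_k$ creates divergence $-w_k$. Each $G^j$ has divergence one, and these fields cancel it in equal shares.

**Proposition 1.** *For large $R$, the field (4) belongs to $\mathcal S_R(\pi)$ for every row scan (row), to $\mathcal S_R(\pi)$ for the band scan of width $\ell$ (perm), and to $\sum_p\mathcal S_R(\pi_p)$ (all). At distance more than $4R$ from $\Lambda^c$,*

$$y_i-f_i=\phi_i-\psi_i\bar w_i+\frac{y_i}\rho\sum_{a=\rho+1}^{2\rho}w'_{i-a\tau}\,\bar w_{i-a\tau}. \tag{5}$$

The choice $\psi=y_0$ suffices for Theorem 1. For the sharp constant we take $\psi=\phi$ to be a normalized local score.

## 5 APPLICATION TO SELF-SUPERVISED DENOISING

### 5.1 Markov random fields

Let $\mathcal X\subset[-1,1]$ be a finite set of at least two gray levels. Consider the nearest-neighbor Gibbs field with weights $\prod_i\mu(x_i)\prod_{i\sim j}e^{V(x_i,x_j)}$, where $\mu>0$, $V$ is symmetric and

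$$2d\tanh\|V\|_\infty<1. \tag{6}$$

**Proposition 2.** *For every $\sigma>0$, this field satisfies Assumption 1, and $\chi_H>0$ for both choices of $H$.*

For these fields, the excess risks are thus exactly of order $1/R$ for row scans and $1/R^d$ for band scans.

### 5.2 Unknown noise level

The lower bounds of Theorem 2 hold even when $\sigma$ is known. The optimal rate does not require this knowledge.

**Theorem 3.** *Let $x$ be as in Proposition 2. For large $R$ there are a band scan $\pi$ and a field $f\in\mathcal S_R(\pi)$, neither depending on $\sigma$, such that at every noise level $\sigma\in[\sigma_-,\sigma_+]$,*

$$\limsup_{L\to\infty}\mathcal R(f)\le\frac{\sigma^2m(\sigma)}{\sigma^2-m(\sigma)}+\frac{C}{R^d},$$

*with $C$ independent of $R$ and $\sigma$.*

### 5.3 Signal reinjection

At inference, Anonymous (2027) replace $f$ by $c\,\mathrm{id}+(1-c)f$. Even the best constant $c$ preserves the ratios between the three excess risks.

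**Corollary 1.** *Under Assumption 1, the least risk of $c\,\mathrm{id}+(1-c)f$ over $c\in\mathbb R$ and admissible $f$ is, in the limit $L\to\infty$,*

$$m+\frac{\chi_H+o(1)}{(\sigma^2-m)N}.$$

## 6 CONCLUSION

With local potentials, the permutation in the generalized curl determines the rate at which the denoising risk converges, and it can determine the limit. For weakly dependent planar images, passing from rows to bands improves the excess risk from order $1/R$ to order $1/R^2$. No other permutation has a better leading constant. Two shifts halve that constant, and no divergence-free architecture with the same receptive field reduces it further.

## A LIMITATIONS

The results concern population risks under Gaussian noise, with $L\to\infty$ before $R\to\infty$, and we report no experiments. The lower bounds apply to smooth local networks of any size. The upper bounds do not control the number of parameters. Natural images may violate Assumption 1, in which case Theorem 1 gives a limit but no rate. For an unknown noise level we obtain the optimal rate, not the optimal constant.

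## B PROOFS

We take $R$ large and $L>2R+2s$. We write $r=y-f$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. In lower bounds we assume $\mathcal R(f)\le1$, as we may since the zero field is admissible. Then $\sum_i\|f_i\|_2^2\le4n$.

Stein's identity gives $\mathbb E[\partial_iF]=\mathbb E[F\zeta_i]$ for smooth functions $F$ of finitely many pixels, when $F$ and $\partial_iF$ are polynomially bounded.

If $\pi$ is a row scan and $i+\tau\notin\Lambda$, then $i_1>L-s$ and $\pi(i)_1\le s$. Hence $W_i=\emptyset$ and $J_i=0$ at such pixels.

**Lemma 1.** *If $f$ has finite risk and $\sum_{i\in\Gamma}\partial_if_i=0$ for some $\Gamma\subset\Lambda$, then*

$$\mathbb E\Big[\sum_{i\in\Gamma}r_i\xi_i/\sigma\ \Big|\ x,\sigma,\xi_{\Lambda^c}\Big]=|\Gamma|.$$

*In particular, $\mathcal R(f)=n^{-1}\sum_i\mathbb Er_i^2-\mathbb E\sigma^2$ if $f$ is divergence-free.*

*Proof.* Let $\alpha_K(y)=\alpha(y_\Lambda/K)$, where $\alpha$ is smooth, compactly supported and equal to one near the origin. Apply Stein's identity conditionally to $f_i\alpha_K$. The sum $\sum_\Gamma\partial_i(f_i\alpha_K)=\sum_\Gamma f_i\partial_i\alpha_K$ tends to zero in $L^1$. So $\sum_\Gamma f_i\xi_i$ has conditional mean zero, while $y_i\xi_i/\sigma$ has conditional mean one. For the last claim, expand the square of $f-x=\sigma\xi-r$. □

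**Lemma 2.** *Let $\pi_1,\dots,\pi_q$ be permutations that move every pixel at distance more than $s$ from $\Lambda^c$ by a distance between $1$ and $s$. Suppose that*

$$\partial_if_i=\sum_p\big(J^p_i-J^p_{\pi_p^{-1}(i)}\big),$$

*where the smooth functions $f_i,J_i^p$ depend only on $B_{R-2s}(i)$ and vanish for $i$ within $2s$ of $\Lambda^c$. Then $f\in\sum_p\mathcal S_R(\pi_p)$.*

*Proof.* Obtain $g_i^p$ by integrating $J_i^p$ from zero in both $y_i$ and $y_{\pi_p(i)}$. By (2), the field $b=f-\sum_p\operatorname{curl}_{\pi_p}g^p$ satisfies $\partial_ib_i=0$. Moreover, $b_i$ depends only on $B_{R-s}(i)$ and vanishes within $s$ of $\Lambda^c$.

Following the remark on blind spots in Anonymous (2027), add to $g_i^1$ the integral of $b_i$ from zero in $y_{\pi_1(i)}$. This term does not depend on $y_i$, so the addition increases $\operatorname{curl}_{\pi_1}g^1$ by exactly $b$. Every nonzero potential now depends only on $B_{R-s}(i)\subset W_i$. □

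**Proof of Proposition 1.** Let $j\in A_k$ and $\rho<a\le2\rho$. Then $w_k$ depends on neither $y_j$ nor $y_{j+a\tau}$, and $w_j'$ does not depend on $y_{j+a\tau}$. Therefore

$$\partial_if_i=\frac1M\sum_k\sum_{j\in A_k}\Big[w_k(1_{i=j}-1_{i=k})+\frac1\rho\sum_aw_kw_j'(1_{i=j}-1_{i=j+a\tau})\Big].$$

Each term has the form $F(y)(1_{i=j}-1_{i=j'})$. For row and perm, join $j$ and $j'$ by the arc of $\pi$ inside their row or band. Put $J_i=\pm F$ on the edges $(i,\pi(i))$ of this arc, and $J_i=0$ elsewhere. With the appropriate sign, the term equals $J_i-J_{\pi^{-1}(i)}$. For all, do the same along a monotone lattice path, assigning each edge to the shift along its axis.

Every pixel on such a path is within $\ell+2s\rho$ of the centers of the factors of $F$. So the total currents, and also $f_i$, depend only on $B_{\ell+3s\rho}(i)\subset B_{R-2s}(i)$. They vanish within $R$ of $\Lambda^c$, and Lemma 2 applies. Formula (5) follows from the symmetry of the relation $j\in A_k$. □

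**Proof of Theorem 1.** A bounded $H$-invariant variable is almost surely a function of the pixels outside any given finite set. Indeed, one can approximate it by a local function and translate that function away. In particular, $\xi_0$ is independent of $\mathcal I_H$ together with $(x,\sigma)$. Hence $I_H\le\sigma_-^{-2}$, $\mathbb E[y_0\zeta_0\mid\mathcal I_H]=1$ and $\mathbb E[y_0^2\mid\mathcal I_H]\le1+\sigma_+^2$. Cauchy–Schwarz gives $I_H\ge(1+\sigma_+^2)^{-1}$.

*Lower bound.* Let $\Gamma$ be the intersection of $\Lambda$ with a coset of $H$. Admissible fields satisfy $\sum_\Gamma\partial_if_i=0$; for row scans this follows by telescoping (2). The variable $Z=1/\mathbb E[\zeta_i^2\mid\mathcal I_H]$ is the same for all $i\in\Gamma$, and is a bounded function of $y_{\Lambda^c}$. Lemma 1 gives $\sum_\Gamma\mathbb E[Zr_i\zeta_i]=|\Gamma|\,\mathbb EZ$, so

$$\sum_\Gamma\mathbb Er_i^2\ge\sum_\Gamma\mathbb E[2Zr_i\zeta_i-Z^2\zeta_i^2]=|\Gamma|\,\mathbb E[1/I_H].$$

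Sum over the cosets and apply Lemma 1 again.

*Upper bound.* Given $\eta>0$, choose a smooth compactly supported function $\phi$ of finitely many pixels with $\|\phi-\zeta_0/I_H\|_2\le\eta$. Take $\psi=y_0$ in (4). By (5), $r_i=\phi_i-y_i\bar w_i$ outside a boundary layer, whose contribution vanishes as $L\to\infty$. Since $\bar w_i$ does not depend on $y_i$, we have $\|y_i\bar w_i\|_2\le(1+\sigma_+^2)^{1/2}\|\bar w_i\|_2$.

The sets $A_0$ form a Følner sequence in $H$ as $R\to\infty$. The mean ergodic theorem and Stein's identity give

$$\|\bar w_i\|_2\to\|\mathbb E[w_0\mid\mathcal I_H]\|_2=\big\|\mathbb E[(\phi-\zeta_0/I_H)\zeta_0\mid\mathcal I_H]\big\|_2\le\eta/\sigma_- .$$

Since $\|\zeta_0/I_H\|_2^2=\mathbb E[1/I_H]$, letting $\eta\to0$ completes the proof. □

**Notation for Theorem 2.** Now $\sigma$ is constant, so $\zeta_i=(y_i-\mathbb E[x_i\mid y])/\sigma^2$ and $I:=\mathbb E\zeta_0^2=(\sigma^2-m)/\sigma^4$. Put $\delta_i=r_i-\zeta_i/I$. Lemma 1 gives $\sum_i\mathbb E[r_i\zeta_i]=n$ for divergence-free $f$, whence

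$$\mathcal R(f)=\frac{\sigma^2m}{\sigma^2-m}+\frac1n\sum_i\mathbb E\delta_i^2. \tag{7}$$

With $\kappa=\chi_H/(\sigma^2-m)^2$, we must show that the least value of the last term is $(\kappa+o(1))/(IN)$.

Let $\zeta_i^t,v_i^t,I_t$ be defined by conditioning on $y_{B_t(i)}$ instead of $y$. As above, $I_t\ge(1+\sigma^2)^{-1}$. For finite $B\ni i$ and bounded $F$, differentiating Bayes' formula gives the classical identity

$$\partial_i\mathbb E[F(x)\mid y_B]=\sigma^{-2}\operatorname{Cov}(F(x),x_i\mid y_B). \tag{8}$$

From now on $\phi=\zeta_0^\rho/I_\rho$. Then

$$\|\phi_i-\zeta_i/I\|_2\le\varepsilon(\rho),\qquad w_k=\frac{m_\rho-v_k^\rho}{\sigma^2-m_\rho}.$$

The $w_k$ are centered. They and their first partial derivatives are bounded uniformly in $\rho$. Note that $\varepsilon(\rho)$ decays faster than every power of $R$, and that $\rho^d=o(\sqrt N)$.

If $U$ depends on $(x,\xi)$ inside $B_t(i)$ and $U'$ on $(x,\xi)$ outside $B_{2t}(i)$, then they are independent given $x$. Thus

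$$|\operatorname{Cov}(U,U')|\le\varepsilon(t)\,\|\mathbb E[U\mid x]\|_\infty\,\|\mathbb E[U'\mid x]\|_\infty. \tag{9}$$

**Lemma 3.** *Let $u=\sum_kc_kw_k$, where $|c_k|\le1$ and at most $K$ coefficients are nonzero.*

*(a) The covariances $\gamma_\rho(z)=\mathbb E[w_0w_z]$ satisfy $|\gamma_\rho(z)|\le\varepsilon(|z|)$ uniformly in $\rho$, and $\sum_{z\in H}\gamma_\rho(z)\to\kappa$.*

*(b) $\|u\|_q\le C_q\sqrt K$ for every even $q$.*

*(c) Suppose that $c$ is supported in a coset of $H$, that $K=O(N)$, and that $\sum_k|c_{k+z}-c_k|=o(N)$ for each $z\in H$. Then, uniformly in $i$,*

$$\mathbb E[\zeta_i^2u^2]=I\kappa\sum_kc_k^2+o(N).$$

*Proof.* For $t'>t$, let $\Delta=\mathbb E[x_0\mid y_{B_{t'}(0)}]-\mathbb E[x_0\mid y_{B_t(0)}]$. By (8), $\partial_0\Delta=(v_0^{t'}-v_0^t)/\sigma^2$, and $\partial_0^2\Delta$ is bounded uniformly in $t,t'$. Stein's identity gives

$$\mathbb E(\partial_0\Delta)^2=\mathbb E[\Delta(\zeta_0\partial_0\Delta-\partial_0^2\Delta)]\le C\|\Delta\|_2\le C(m_t-m)^{1/2}.$$

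Letting $t'\to\infty$ yields $\|v_0^t-v_0\|_2\le\varepsilon(t)$. Hence, uniformly in $\rho$, each $w_k$ is within $\varepsilon(t)$ in $L^2$ of a bounded centered function of $y_{B_t(k)}$.

For a tuple $(k_1,\dots,k_q)$, put $t^*=\max_a\min_{b\ne a}|k_a-k_b|$. Use these approximations with $t=\lfloor t^*/4\rfloor$, and apply (9) to the most isolated factor. This gives

$$|\mathbb E[w_{k_1}\cdots w_{k_q}]|\le\varepsilon(t^*).$$

The case $q=2$ and dominated convergence prove (a). They also show that the series $\chi_H$ converges absolutely, so $\chi_H\ge0$ as a limit of normalized variances.

For (b) we use a standard counting argument (cf. Doukhan & Louhichi, 1999). Joining the points of a tuple that are within distance $t^*$ produces at most $q/2$ components. So at most $C_qK^{q/2}(2t^*+1)^{dq}$ tuples in the support of $c$ have a given $t^*$. Summing over $t^*$ proves (b).

For (c), part (a) and dominated convergence give

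$$\mathbb Eu^2=\sum_{z\in H}\gamma_\rho(z)\sum_kc_kc_{k+z}=\kappa\sum_kc_k^2+o(N).$$

Let $u'$ omit the terms with $|k-i|\le3\rho$. Then $\|u-u'\|_\infty=o(\sqrt N)$ and $\|(\zeta_i-\zeta_i^\rho)u'\|_2\le N\varepsilon(\rho)$. Finally, (9) gives $\mathbb E[(\zeta_i^\rho u')^2]=I_\rho\,\mathbb E[(u')^2]+O(N^2\varepsilon(\rho))$. These estimates together prove (c). □

The next lemma contains the geometry of the problem.

**Lemma 4.** *For every admissible $f$ there are weights $\omega_{ik}\in[0,1]$, for $i\in\Lambda$ and $k\in\mathbb Z^d$, with the following properties.*

*(a) The function $k\mapsto\omega_{ik}$ equals one at $i$, vanishes outside $i+H$, and is $1/\rho$-Lipschitz on $i+H$. Its support has at most $(1+o(1))N$ points, uniformly in $i$, $\pi$ and $L$.*

*(b) The function $T_k=\sum_i\omega_{ik}\partial_if_i$ does not depend on the pixels of $B_{2\rho}(k)$.*

*Proof.* Put $R'=R+3\rho$. We choose sets $P_i\ni i$ and define

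$$\omega_{ik}=1_{k-i\in H}\,\big(1-\operatorname{dist}(k,P_i)/\rho\big)_+ .$$

Only the size of the support and property (b) need checking. When $f=\operatorname{curl}_\pi g$, identity (2) gives

$$T_k=\sum_i(\omega_{ik}-\omega_{\pi(i)k})J_i, \tag{10}$$

where $J_i$ depends only on $W_i$.

*Problem all.* Take $P_i=B_{R'}(i)$, which gives the required size. Since $\operatorname{div}f=0$, we have $T_k=\sum_i(\omega_{ik}-1)\partial_if_i$. This sum involves only indices with $|i-k|>R'$, which proves (b).

*Problem row.* Take $P_i=B_{R'}(i)$ again. A nonzero term of (10) has $\pi(i)=i+\tau$ and $k\notin B_{R'}(i)\cap B_{R'}(\pi(i))$. Hence $\operatorname{dist}(k,W_i)>3\rho$.

*Problem perm.* Consider the graph on $\Lambda$ with edges $\{j,\pi(j)\}$. Let $P_i$ be the set of $l$ joined to $i$ by a path of this graph that stays in $B_{R'}(l)$.

Such a path can be taken to run either forward or backward from $i$ along its orbit. If $l$ and $l'$ are both reached forward, and $l'$ comes first, then $l'$ lies on the path to $l$. Thus $|l-l'|\le R'$. The forward points therefore lie in a cube of $(R'+1)^d$ pixels, and so do the backward points. The support of $\omega_{i\cdot}$ has at most $2(R'+1+2\rho)^d=(1+o(1))\,2R^d$ points.

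Suppose that $\omega_{ik}\ne\omega_{\pi(i)k}$. Then some $l$ with $|l-k|<\rho$ belongs to exactly one of $P_i$ and $P_{\pi(i)}$. The ball $B_{R'}(l)$ cannot contain both $i$ and $\pi(i)$, since a path to one would extend to the other. So $\operatorname{dist}(l,W_i)>3\rho$ and $\operatorname{dist}(k,W_i)>2\rho$. Now (10) gives (b). □

**Proof of Theorem 2.** *Upper bound.* Take $\psi=\phi$ in (4). Outside the boundary layer, (5) reads

$$\delta_i=(\phi_i-\zeta_i/I)-\phi_i\bar w_i+y_iE_i,$$

where

$$E_i=\bar w_i\,\frac1\rho\sum_aw_{i-a\tau}+\frac1\rho\sum_aw_{i-a\tau}(\bar w_{i-a\tau}-\bar w_i).$$

The sets $A_{i-a\tau}$ and $A_i$ differ in $O(N\rho/R)$ points. Hölder's inequality and Lemma 3(b) give

$$\|E_i\|_4\le CN^{-1/2}\big(\rho^{-1/2}+(\rho/R)^{1/2}\big)=o(N^{-1/2}).$$

Hence $\|\delta_i+\zeta_i\bar w_i/I\|_2=o(N^{-1/2})$. Lemma 3(c) with $c=1_{A_i}$ yields $\mathbb E\delta_i^2=(\kappa+o(1))/(IN)$. Conclude by (7) and Proposition 1.

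*Lower bound.* Let $f$ be admissible, take the weights of Lemma 4, and write $D_iF=\zeta_iF-\partial_iF$. We first show that, for each $k$,

$$\Big|\sum_i\omega_{ik}\,\mathbb E[f_iD_iw_k]\Big|\le\varepsilon(\rho)\sum_i\omega_{ik}\|f_i\|_2. \tag{11}$$

Put $B=B_{2\rho}(k)$, $O=\Lambda\setminus B$, $\tilde w=\mathbb E[w_k\mid y_O]$ and $F=w_k-\tilde w$. For cutoffs $\alpha(y_O)$ and $\beta(y_B)$ as in Lemma 1, Stein's identity gives

$$\sum_i\omega_{ik}\,\mathbb E[f_iD_i(F\alpha\beta)]=\mathbb E[T_kF\alpha\beta].$$

By Lemma 4(b), $T_k\alpha$ is a bounded function of $y_O$. As $\beta\to1$, the right side tends to $\mathbb E[T_k\alpha F]=0$. Next let $\alpha\to1$. Dominated convergence applies on the left, because $F$ and its gradient are bounded. It follows that $w_k$ may be replaced by $\tilde w$ on the left side of (11).

Now $\tilde w=\mathbb E[Z\mid y_O]$, where $Z=\mathbb E[w_k\mid x_O]$. By (9), $\|Z\|_1=\operatorname{Cov}(w_k,\operatorname{sign}Z)\le\varepsilon(\rho)$. As $Z$ is bounded, also $\|Z\|_4\le\varepsilon(\rho)$. By (8), $|\partial_i\tilde w|\le2\sigma^{-2}\mathbb E[|Z|\mid y_O]$. Thus $\|D_i\tilde w\|_2\le\varepsilon(\rho)$, which proves (11).

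Set $u_i=\sum_k\omega_{ik}w_k$. All terms $o(1)$ below refer to $R\to\infty$ and are uniform in $f$, $\pi$, $i$ and $L$. Summing (11) over $k$ gives

$$\sum_i\mathbb E[f_iD_iu_i]=n\,o(1). \tag{12}$$

For $z\in H$, Lemma 4(a) gives $|1-\omega_{i,i+z}|\le|z|/\rho$ and $\sum_k|\omega_{i,k+z}-\omega_{ik}|=O(N|z|/\rho)$. Also $|\partial_iu_i|=O(\rho^d)=o(\sqrt N)$. Parts (a) and (c) of Lemma 3 therefore yield

$$\mathbb E[w_iu_i]=\kappa+o(1),\qquad\|D_iu_i\|_2^2\le(I\kappa+o(1))N .$$

Substitute $f_i=(y_i-\phi_i)+(\phi_i-\zeta_i/I)-\delta_i$ into (12). By Stein's identity, the first term contributes $-\mathbb E[w_iu_i]$. The second contributes $o(1)$. Hence $\sum_i\mathbb E[\delta_iD_iu_i]=-n(\kappa+o(1))$, and Cauchy–Schwarz gives

$$(\kappa+o(1))^2\le(I\kappa+o(1))\,N\cdot\frac1n\sum_i\mathbb E\delta_i^2 .$$

This is the required bound when $\kappa>0$. When $\kappa=0$, (7) already suffices. □

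**Remark** For row scans, this lower bound also allows arbitrary potentials at the ends of rows, as in a periodic implementation. Set $\omega_{ik}=0$ unless $B_{3R}(k)\subset\Lambda$. Those potentials then drop out of (10), and $u_i$ changes only for a fraction $O(R/L)$ of the pixels.

**Proof of Corollary 1.** By Lemma 1, the risk of $c\,\mathrm{id}+(1-c)f$ is

$$\sigma^2-2(1-c)\sigma^2+(1-c)^2(\mathcal R(f)+\sigma^2).$$

Its minimum over $c$ is $\sigma^2-\sigma^4/(\mathcal R(f)+\sigma^2)$, which increases with $\mathcal R(f)$. Substitute (3) and expand. □

**Proof of Proposition 2.** Fix $\lambda$ with $2d\tanh\|V\|_\infty<\lambda<1$. Changing one neighbor changes a single-site conditional law by at most $\tanh\|V\|_\infty$ in total variation, whatever the single-site weights.

We use Dobrushin's uniqueness and comparison theorems (Georgii, 2011, Theorems 8.7 and 8.20) in the following form. Any site-dependent weights, together with the interaction $V$, define a unique Gibbs measure. Let $\nu,\nu'$ be two such measures whose conditional laws at site $j$ differ by at most $b_j$ in total variation. If $F$ is a function of $x_\Gamma$ with $|F|\le1$, then

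$$|\nu(F)-\nu'(F)|\le C\sum_{k\in\Gamma}\sum_j\lambda^{|j-k|}b_j. \tag{13}$$

Conditioning on $x_j$ replaces the weight at $j$ by a point mass. Conditioning on $y_j$ multiplies it by $\exp((y_jx_j-x_j^2/2)/\sigma^2)$. So (13) gives both parts of Assumption 1, uniformly in $\sigma$. It also shows that $v_k$ is continuous in any finite set $A$ of pixels, and that changing $y_A$ changes $v_k$ by at most $C\sum_{j\in A}\lambda^{|j-k|}$.

Let $A$ be a cube of the lattice $H$, and define

$$\Phi(\xi_A)=\sum_{k\in H}\big(\mathbb E[v_k\mid\xi_A]-m\big).$$

The series converges uniformly, so $\Phi$ is continuous and centered. Let all coordinates of $\xi_A$ tend to $+\infty$. For $k\in A$, the posterior of $x_k$ concentrates on $\max\mathcal X$, so $v_k\to0$. Hence

$$\limsup\Phi\le-m|A|+C\sum_{k\in H\setminus A}\sum_{j\in A}\lambda^{|j-k|}=-m|A|+o(|A|).$$

The posterior is never degenerate, so $m>0$. We may therefore fix $A$ with $\mathbb E\Phi^2>0$.

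Tile a large cube $\Gamma\subset H$ by translates $A'$ of $A$, and put $S=\sum_{k\in\Gamma}v_k$. The vectors $\xi_{A'}$ are independent, so Bessel's inequality gives

$$\operatorname{Var}S\ge\sum_{A'}\operatorname{Var}\mathbb E[S\mid\xi_{A'}]=(1+o(1))\frac{|\Gamma|}{|A|}\,\mathbb E\Phi^2 .$$

The equality holds by the uniform convergence of the series defining $\Phi$. Since $\operatorname{Var}S/|\Gamma|\to\chi_H$, we obtain $\chi_H\ge\mathbb E\Phi^2/|A|>0$. □

**Proof of Theorem 3.** Write $\phi_k[\sigma']$ and $w_k[\sigma']$ for the functions built with noise level $\sigma'$. For $\sigma,\sigma'$ in a compact subset of $(0,\infty)$, changing the level changes the posterior conditional law at $j$ by $b_j\le C|\sigma-\sigma'|(1+|y_j|)$. Applying (13) under the coupling $y=x+\sigma\xi$, $y'=x+\sigma'\xi$ shows in the same way that $m_\rho$ is Lipschitz in the noise level, uniformly in $\rho$. Therefore

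$$|\phi_k[\sigma']-\phi_k[\sigma]|+|w_k[\sigma']-w_k[\sigma]|\le C|\sigma'-\sigma|\sum_j\lambda^{|j-k|}(1+|y_j|), \tag{14}$$

and the last sum has bounded moments of every order.

Use the band scan of width $h=\lfloor R/6\rfloor$. Cut each band into cubes of side $h$, and group them into runs of five consecutive cubes $Q_0,\dots,Q_4$, indexed modulo 5. Let $\hat\sigma_a^2$ be the average of $y_j^2-\mathbb Ex_0^2$ over $Q_{a-2}$, passed through a smooth Lipschitz map into $[\sigma_-^2/2,2\sigma_+^2]$ that is the identity on $[\sigma_-^2,\sigma_+^2]$. By (9), the counting argument of Lemma 3(b) applies to $y_j^2-\mathbb Ey_j^2$. It gives $\|\hat\sigma_a-\sigma\|_8=O(R^{-d/2})$.

Put $\hat w_a=h^{-d}\sum_{k\in Q_a}w_k[\hat\sigma_a]$. Let $f$ be the sum, over $a$ and over all runs at distance more than $R$ from $\Lambda^c$, of the fields

$$\sum_{k\in Q_a}\big(y_k-\phi_k[\hat\sigma_a]\big)\boldsymbol e_k+\hat w_a\sum_{j\in Q_{a+2}}y_j\boldsymbol e_j .$$

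The estimate $\hat\sigma_a$ uses neither $Q_a$ nor $Q_{a+2}$, and these two cubes are more than $\rho$ apart. So each of these fields is divergence-free. A run is an arc of the scan, and the partial sums of $\partial_if_i$ along it define currents as in Lemma 2. These currents and the $f_i$ depend only on $B_{5h+\rho}(i)\subset B_{R-2s}(i)$. Hence $f\in\mathcal S_R(\pi)$.

For $i\in Q_a$ we have $r_i=\phi_i[\hat\sigma_a]-y_i\hat w_{a-2}$. By (14), Hölder's inequality and Lemma 3(b),

$$\|\phi_i[\hat\sigma_a]-\zeta_i/I\|_2+\|\hat w_{a-2}\|_4=O(R^{-d/2}),$$

uniformly in $\sigma\in[\sigma_-,\sigma_+]$. Thus $\mathbb E\delta_i^2=O(R^{-d})$ outside the boundary layer, and (7) completes the proof. □
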